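# On Super-Expressive Approximation Along a Ray of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed architecture with floor, ReLU, ReQU and reciprocal activations approximates every continuous function, and its accuracy has been quantified by the magnitude of its parameters. We ask whether magnitude by itself produces the accuracy: can a target be stored once, in real weights, and recovered by moving out along a ray in parameter space? The answer depends on where the ray is sampled. If the networks converge along a whole ray, or along any semialgebraic curve, then a continuous limit is locally rational on a dense open set, and a smooth limit is a rational function. This holds for every architecture and for arbitrary real coefficients. In contrast, one network, with the target stored in a single number in $[0,1]$, converges to any continuous function when one bias runs through the values $2^k$. For Hölder smoothness $s$ on $[0,1]^D$ its error is $O(k^{-s/D})$, which is optimal. No such network exists if only $o(k)$ leading digits of $2^k$ are prescribed.

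**Keywords:** Neural network approximation, fixed-architecture neural networks, parameter magnitude, generalized polynomials, recurrence

## 1 Introduction

### 1.1 Background and Our Result

Most approximation theorems for neural networks obtain a smaller error from a larger network. Super-expressive activations allow a different regime, in which one architecture approximates every continuous function and only the parameters change (Maiorov and Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022).

Fan et al. (2026) made this regime quantitative for four elementary activations: floor, ReLU, ReQU and a truncated reciprocal. They encode the target by the Chinese Remainder Theorem (CRT). For Hölder smoothness $s$ on $[0,1]^D$, they reach error $\varepsilon$ with parameter magnitude $\mathcal P$ satisfying $\log_2\mathcal P=O(\varepsilon^{-2D/s}\log(1/\varepsilon))$. They interpret magnitude as the resource dual to network size.

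However, their parameters are recomputed from the target at every accuracy. This leaves open whether growth alone achieves anything. Write $\Phi(\mathbf x;\mathbf w)$ for a network with parameter vector $\mathbf w$. We ask:

> Given $f$, are there an architecture and real vectors $\mathbf w_0,\mathbf w_1$ such that $\Phi(\cdot\,;\mathbf w_0+t\mathbf w_1)\to f$ as $t\to\infty$?

There is no obstruction from storage. One real weight $\theta$ can hold the CRT codes of $f$ for all accuracies, and $\lfloor t\theta\rfloor$ exposes more of them as $t$ grows. The issue is whether a fixed network can use these digits. We prove two results.

- **Rigidity along rays and curves.** If the networks converge pointwise to a continuous $f$ as $t$ runs through the integers, then $f$ is locally rational on a dense open set. If $f$ is smooth, it is a rational function, which a network already represents exactly. Thus $e^x$ and $\sqrt x$ cannot be reached by any architecture. The same holds for convergence along any semialgebraic curve.

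- **Approximation along powers of two.** If $t$ takes only the values $2^k$, one architecture reaches every continuous function along a ray parallel to a coordinate axis. For Hölder targets it achieves $\log_2\mathcal P=O(\varepsilon^{-D/s})$. This halves the exponent of Fan et al. and removes the logarithm. It is optimal even among networks whose parameters are all chosen anew for each $\varepsilon$.

| Values taken by $t$ | Smooth targets that can be reached | Result |
|---|---|---|
| all reals, or all integers | rational functions only | Theorem 1 |
| all integers in $[2^k,(1+\delta_k)2^k]$, with $\delta_k=2^{-o(k)}$ | rational functions only | Theorem 1 |
| $2^k$ | all | Theorem 2 |
| any sequence with $t_{k+1}/t_k\to\infty$ | all | Corollary 2 |

Rigidity is our main result. The second result shows that its cause is arithmetic, and not a lack of capacity. The proof rests on a recurrence theorem for sequences built from real constants, the field operations and the floor.

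### 1.2 Related Work

**Fixed-architecture approximation.** For $s\le1$, the optimal order $\varepsilon^{-D/s}$ has recently been attained with other activations. Li et al. (2026) obtain it for $\log\mathcal P$ in $L^p$, using an activation with an exponential branch. Cheng et al. (2026) obtain it for bit length in the uniform norm, using a specially designed piecewise constant activation. In both works, the parameters that encode $f$ change with $\varepsilon$. Storing unlimited information in one real number is familiar from recurrent networks (Siegelmann and Sontag, 1994; Bournez et al., 2025), where the running time is allowed to grow. To our knowledge, limits of super-expressive networks along curves of parameters have not been studied.

**Arithmetic with the floor.** Expressions in an integer $n$ built from real constants, sums, products and floors are called generalized polynomials. Bergelson and Leibman (2007) described their distribution and recurrence through nilmanifolds. That theory does not cover division, as in $\lfloor n/(\theta n-\lfloor\theta n\rfloor)\rfloor$.

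For programs with division and rational constants, Mansour et al. (1991) proved lower bounds by restricting to inputs on which each floor becomes an algebraic operation. Our Lemma 4 follows that strategy. With irrational constants the floors cannot be removed, so we keep fractional parts as new variables and prove that they recur. Lürwer-Brüggemeier and Ziegler (2007) discuss constant-time access to finite tables by integer division, and the cost of extracting an infinite sequence stored in a real constant.

## 2 Preliminaries

Throughout, $\Omega=[0,1]^D$, $\|\cdot\|_\infty$ is the supremum norm, and $\{z\}=z-\lfloor z\rfloor$.

**Definition 1 (Network).** A network is a feedforward network in which each hidden neuron uses one of the activations of Fan et al. (2026):
$$
\rho_{\rm floor}(z)=\lfloor z\rfloor,\quad \rho_1(z)=\max\{z,0\},\quad \rho_2(z)=\rho_1(z)^2,\quad
\rho_{\rm inv}(z)=\begin{cases}1/z,&z\ge1,\\2-z,&z<1.\end{cases}
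$$
The vector $\mathbf w\in\mathbb R^W$ lists all weights and biases.

We have $z=\rho_1(z)-\rho_1(-z)$ and $z^2=\rho_2(z)+\rho_2(-z)$. Hence fixed sub-networks can carry a value forward, multiply two values, take a minimum, and divide by a value that is at least $1$. Any fixed sequence of these operations, affine maps and floors is computed exactly by a fixed network. This includes quotient and remainder by a positive integer.

**Definition 2 (Hölder Ball).** Let $s=r+\gamma$, with $r\ge0$ an integer and $\gamma\in(0,1]$. The ball $\mathcal H^s_A$ consists of the $f\in C^r(\Omega)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $A$, and whose derivatives of order $r$ are $\gamma$-Hölder with constant $A$ for the maximum norm.

**Definition 3 (Laurent Curve).** A Laurent curve is a series $\mathbf w(t)=\sum_{l\le d}\mathbf w_lt^l$, with $\mathbf w_l\in\mathbb R^W$, that converges for large $t$. Its *coefficient field* is the countable subfield of $\mathbb R$ generated by the entries of the $\mathbf w_l$.

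Rays and rational curves are Laurent curves. By Puiseux's theorem, every semialgebraic map $(t_0,\infty)\to\mathbb R^W$ becomes one after a substitution $t\mapsto t^p$.

**Definition 4 (Tolerant Schedule).** A set $\mathcal S\subseteq\mathbb N$ is a tolerant schedule if it contains all integers in intervals $[t_k,(1+\delta_k)t_k]$, where $t_k\uparrow\infty$, $0<\delta_k\le1$, and
$$
\frac{\log t_{k+1}}{\log t_k}\to1,\qquad \frac{\log(1/\delta_k)}{\log t_k}\to0 .
$$

Taking $t_k=2^k$ and $\delta_k=1$ shows that $\mathbb N$ is tolerant.

**Definition 5 (Generalized Rational Sequence).** Let $F\subseteq\mathbb R$ be a field, and consider sequences defined for all large integers $n$. The generalized rational sequences over $F$ form the smallest class that contains every convergent series $\sum_{l\le d}c_ln^l$ with $c_l\in F$ and is closed under sums, products, floors and reciprocals. Here $1/0:=0$.

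The activations can be written with these operations:
$$
\rho_1(z)=z\Bigl(1+\Bigl\lfloor\frac z{1+z^2}\Bigr\rfloor\Bigr),\qquad
\rho_{\rm inv}(z)=\frac1{1+\rho_1(z-1)}+\rho_1(1-z).
\tag{1}
$$
So if $\mathbf w$ has coefficient field $F$, then $n\mapsto\Phi(\mathbf x;\mathbf w(n))$ is generalized rational over $F(\mathbf x)$, the subfield of $\mathbb R$ generated by $F$ and the coordinates of $\mathbf x$.

## 3 Rigidity Along Rays and Curves

In this section we determine which smooth functions can be reached along a Laurent curve. The architecture and the curve may both depend on the target.

**Theorem 1 (Rigidity).** *Let $\mathbf w$ be a Laurent curve of parameters for any architecture $\Phi$, with coefficient field $F$, and let $\mathcal S$ be a tolerant schedule. Suppose that $f:\Omega\to\mathbb R$ satisfies*
$$
\lim_{t\to\infty,\ t\in\mathcal S}\Phi(\mathbf x;\mathbf w(t))=f(\mathbf x)\qquad(\mathbf x\in\Omega).
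$$

*(i) For every $\mathbf x\in\Omega$, we have $f(\mathbf x)\in F(\mathbf x)$.*

*(ii) If $f$ is continuous, then each point of a dense open subset of $\Omega$ has a neighborhood on which $f$ is a rational function.*

*(iii) If $f\in C^\infty(\Omega)$, then $f=P/Q$ for polynomials $P,Q$ with $Q\ge1$ on $\Omega$.*

Conversely, every function in (iii) is computed exactly by a network. The proof uses the activations only through (1). It therefore also applies to the activation EUAF of Zhang et al. (2022), which joins a triangle wave to $z/(1+|z|)$.

### 3.1 Idea of the Proof of Theorem 1

We take four steps.

*1. Use fractional parts as coordinates.* For the sequence $\lfloor n/\{\theta n\}\rfloor$, put $u_1=\{\theta n\}$ and $u_2=\{n/u_1\}$. The sequence becomes $n/u_1-u_2$. At any fixed integer $n_0$ where they are defined, these coordinates lie in the field of the constants.

*2. Expand in $n$.* When $\mathbf u$ lies in a suitable small box, each neuron is a Laurent series in $n$ whose coefficients are rational functions of $\mathbf u$. We choose the box so that it contains the coordinates $\mathbf u^0$ of some integer $n_0$, and so that the leading coefficients do not vanish on it.

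*3. Return to $\mathbf u^0$.* We find arbitrarily large $n$ whose coordinates are close to $\mathbf u^0$. The difficulty is that $n/u_1$ magnifies an error in $u_1$ by a factor of order $n$. We therefore keep an exact holomorphic formula for each coordinate along a long arithmetic progression, and pass to a subprogression for the next coordinate. Any limit must then be zero or the leading coefficient at $\mathbf u^0$.

*4. Pass from values to functions.* There are only countably many rational functions over $F$, so Baire's theorem turns (i) into (ii) and (iii).

### 3.2 Proof of Theorem 1

We use one result from Diophantine approximation. It is Corollary 1.2 of Maynard (2021), applied to the monomials $h_iX^i$, with the implied constant absorbed into the exponent.

**Lemma 1 (Small fractional parts).** *For each $\ell\ge1$ there are $\kappa\in(0,1]$ and $Y_0$ with the following property. For all $Y\ge Y_0$ and all real $h_1,\dots,h_\ell$, there are integers $1\le p\le Y$ and $b_1,\dots,b_\ell$ such that $|h_ip^i-b_i|\le Y^{-\kappa}$ for $i=1,\dots,\ell$.*

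Until the end of Proposition 1, $F$ is any subfield of $\mathbb R$. For an open set $V\subseteq\mathbb C^m$, let $\mathcal O(V)$ be the ring of quotients $P/Q$, where $P,Q\in F[u_1,\dots,u_m]$ and $Q$ has no zero in $V$.

Consider a product $V=V_1\times\dots\times V_m$ of open discs with real centers, together with polynomials
$$
H_j(T,\mathbf u)\in\mathcal O(V_1\times\dots\times V_{j-1})[T],\qquad j=1,\dots,m .
$$
In particular $H_1\in F[T]$. A *visit* is a pair $(n,\mathbf u)\in\mathbb Z\times(V\cap\mathbb R^m)$ such that
$$
u_j\equiv H_j(n,\mathbf u)\pmod 1,\qquad j=1,\dots,m .
$$
We call these data a *chart* if at least one visit exists. We allow $m=0$, in which case every integer is a visit. By induction on $j$, **every visit has $\mathbf u\in F^m$.**

A *refinement* is a chart obtained by shrinking discs and appending coordinates. Its visits project to visits of the original chart.

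**Lemma 2 (Recurrence).** *Let $(n_0,\mathbf u^0)$ be a visit, let $\eta>0$, and let $\mathcal S$ be tolerant. Then there are visits $(n,\mathbf u)$ with $n\in\mathcal S$ arbitrarily large and $\max_j|u_j-u_j^0|\le\eta$.*

*Proof.* Decrease $\eta$ so that the closed polydisc of radius $\eta$ about $\mathbf u^0$ lies in $V$. We prove the following claim for $j=0,\dots,m$.

**Claim.** There is $c\in(0,1]$ such that the following holds for all large $X$, with $R=X^c$. There are an integer $1\le q\le X/R$ and functions $U_1,\dots,U_j$, holomorphic near the disc $|z|\le R$ and real on its real diameter, such that for $i\le j$:

(a) $U_i(0)=u_i^0$, and $|U_i(z)-u_i^0|\le\eta$ for $|z|\le R$;

(b) $U_i(z)\equiv H_i\bigl(n_0+qz,U_1(z),\dots,U_{i-1}(z)\bigr)\pmod1$ for all integers $|z|\le R$.

For $j=0$, take $c=q=1$. Assume the claim for some $j<m$, and set
$$
h(z)=H_{j+1}\bigl(n_0+qz,U_1(z),\dots,U_j(z)\bigr)=\sum_{i\ge0}h_iz^i .
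$$
By (a), $h$ is holomorphic near $|z|\le R$, and its coefficients are real. Since $qR\le X$, we have $|h|\le CX^e$ on this disc, with $C$ and $e$ independent of $X$. Cauchy's estimate gives $|h_i|\le CX^eR^{-i}$.

Fix an integer $\ell\ge\max\{1,2e/c\}$, so that $X^e\le R^{\ell/2}$. For $R\ge4$,
$$
\sum_{i>\ell}|h_i||z|^i\le CX^e\sum_{i>\ell}R^{-i/2}\le2CR^{-1/2}\qquad(|z|\le R^{1/2}).
\tag{2}
$$
Apply Lemma 1 to $h_1,\dots,h_\ell$ with $Y=R^{1/4}$. With the resulting $p,b_1,\dots,b_\ell$, define
$$
\tilde q=pq,\qquad \tilde R=Y^{\kappa/(2\ell)},\qquad \tilde U_i(z)=U_i(pz)\quad(i\le j),
$$
$$
\tilde U_{j+1}(z)=u^0_{j+1}+h(pz)-h(0)-\sum_{i=1}^{\ell}b_iz^i .
$$
We have $p\tilde R\le R^{1/2}$. Hence $\tilde q\tilde R\le X$, and (a) and (b) persist for $i\le j$. For $|z|\le\tilde R$, Lemma 1 and (2) give
$$
|\tilde U_{j+1}(z)-u^0_{j+1}|\le\ell Y^{-\kappa}\tilde R^{\ell}+2CR^{-1/2}=\ell Y^{-\kappa/2}+2CR^{-1/2},
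$$
which is at most $\eta$ for large $X$. Since $(n_0,\mathbf u^0)$ is a visit, $h(0)\equiv u^0_{j+1}\pmod1$. Thus $\tilde U_{j+1}(z)\equiv h(pz)\pmod 1$ for integer $z$, which is (b). This proves the claim for $j+1$, with exponent $c\kappa/(8\ell)$.

Now take $j=m$. Then $(n_0+qz,\mathbf U(z))$ is a visit within $\eta$ of $\mathbf u^0$ for every integer $0\le z\le R$. It remains to show that this progression meets $\mathcal S$.

Put $\Lambda=qR$. Then $X^c\le\Lambda\le X$ and $q\le\Lambda^{1-c}$. Let $k$ be the largest index with $t_k\le\Lambda/4$. By Definition 4, $\delta_kt_k=\Lambda^{1-o(1)}$ as $X\to\infty$. So for large $X$ the interval $[t_k,(1+\delta_k)t_k]$ lies in $[n_0,n_0+\Lambda]$ and has length at least $q$. It therefore contains a term of the progression. This term belongs to $\mathcal S$ and tends to infinity with $X$. ∎

An *expansion* on a chart is a function
$$
Z(T,\mathbf u)=T^dG(1/T,\mathbf u)=\sum_{l\le d}a_l(\mathbf u)T^l ,
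$$
where $d\in\mathbb Z$, the function $G$ is holomorphic on $\{|\sigma|<\sigma_0\}\times V$ for some $\sigma_0>0$, and every $a_l$ lies in $\mathcal O(V)$. Expansions form a ring, and deleting finitely many terms leaves an expansion.

We call $Z$ *normal* if $Z=0$, or if $|G-a|\le|a|/2$ on the whole domain for some real $a\ne0$. We say that $Z$ *represents* a sequence $g$ if $g(n)=Z(n,\mathbf u)$ at all visits with $n$ beyond some threshold. A representation remains valid on every refinement.

**Lemma 3 (Normalization).** *Let $Z$ be an expansion on a chart. After shrinking the discs so that a visit remains, there is a normal expansion that agrees with $Z$ at all visits with large $n$. It is either zero or obtained by deleting finitely many leading terms of $Z$.*

*Proof.* If every $a_l$ vanishes at every visit, take zero. Otherwise, let $d'$ be the largest index such that $a:=a_{d'}(\mathbf u^0)\neq0$ at some visit $(n_0,\mathbf u^0)$. The terms with $l>d'$ vanish at all visits, and we delete them. What remains is $T^{d'}\tilde G(1/T,\mathbf u)$ with $\tilde G(0,\mathbf u^0)=a$. Decrease $\sigma_0$ and shrink $V$ around $\mathbf u^0$ until $|\tilde G-a|\le|a|/2$. The pair $(n_0,\mathbf u^0)$ is still a visit. ∎

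The integer $n_0$ may lie below the thresholds of our representations. This does no harm, because Lemma 2 applies to every visit.

**Lemma 4 (Structure).** *Let $g$ be generalized rational over $F$. Every chart has a refinement on which a normal expansion represents $g$.*

*Proof.* We use induction on the construction of $g$. By Lemma 3, it suffices to find any representing expansion. A convergent Laurent series over $F$ represents itself.

*Sums and products.* Refine for the first operand and then for the second. Add or multiply the two expansions.

*Reciprocals.* Let a normal $Z$ represent $g$. If $Z=0$, then zero represents $1/g$. Otherwise $G$ has no zero, and $T^{-d}/G(1/T,\mathbf u)$ represents $1/g$. Its coefficients are integer polynomials in the $a_l$ and $1/a_d$. They lie in $\mathcal O(V)$ because $a_d=G(0,\cdot)$ has no zero in $V$.

*Floors.* Let $Z$ represent $g$. Write $Z=H+E$, where $H\in\mathcal O(V)[T]$ collects the terms with $l\ge0$. By Lemma 3, we may assume that $E$ is normal and still contains only negative powers of $T$. At visits with $n\to\infty$, the real number $E(n,\mathbf u)$ then tends to zero uniformly, and it is always zero, always positive or always negative. There are two cases.

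1. Suppose $H(n,\mathbf u)\in\mathbb Z$ at every visit. Then $\lfloor g\rfloor$ is represented by $H-1$ if $E$ is negative, and by $H$ otherwise.

2. Suppose some visit $(n_0,\mathbf u^0)$ has $v_0:=\{H(n_0,\mathbf u^0)\}\in(0,1)$. Put $\eta=\frac12\min\{v_0,1-v_0\}$. Append a coordinate $v$, with disc $|v-v_0|<\eta$ and with $H_{m+1}=H$. This is a refinement, since $(n_0,\mathbf u^0,v_0)$ is a visit. At its visits with large $n$,
$$
g(n)=(H-v)+(v+E),\qquad H-v\in\mathbb Z,\qquad \eta<v<1-\eta,\qquad |E|<\eta .
$$
Hence $H-v$ represents $\lfloor g\rfloor$. ∎

**Proposition 1 (Asymptotics along a subsequence).** *Let $g$ be generalized rational over $F$, and let $\mathcal S$ be tolerant. Along some infinite subset of $\mathcal S$, either $g(n)=0$, or $g(n)/n^d\to a$ with $d\in\mathbb Z$ and $a\in F\setminus\{0\}$. In particular, a finite limit of $g$ along $\mathcal S$ belongs to $F$.*

*Proof.* Apply Lemma 4 to the chart with $m=0$, and fix a visit $(n_0,\mathbf u^0)$ of the resulting chart. Lemma 2 gives visits with $n\to\infty$ in $\mathcal S$ and $\mathbf u\to\mathbf u^0$. If the normal expansion is zero, then $g(n)=0$ eventually along these visits. Otherwise
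$$
g(n)/n^d=G(1/n,\mathbf u)\to G(0,\mathbf u^0)=a_d(\mathbf u^0)\ne0 .
$$
This number lies in $F$ because $\mathbf u^0\in F^m$. A finite limit of $g$ must therefore be $0$ or $a_d(\mathbf u^0)$. ∎

*Proof of Theorem 1.*

*Values.* Part (i) is Proposition 1 over the field $F(\mathbf x)$.

*Continuous targets.* For $P,Q\in F[X_1,\dots,X_D]$ and an integer $i\ge1$, consider the closed set
$$
\{\mathbf x\in\Omega:\ |Q(\mathbf x)|\ge1/i,\ \ Q(\mathbf x)f(\mathbf x)=P(\mathbf x)\}.
$$
By (i), these countably many sets cover $\Omega$. Baire's theorem gives:

(∗) Every nonempty closed subset of $\Omega$ has a nonempty relatively open part on which $f=P/Q$ and $Q\neq0$, for a single pair $P,Q$.

Applying (∗) to every closed ball in $\Omega$ proves (ii).

*Smooth targets on a segment.* We adapt the classical category argument of Corominas and Sunyer Balaguer (1954). Let $\varphi$ be the restriction of $f$ to a closed segment $I\subseteq\Omega$. Let $Y\subseteq I$ be the closed set of points near which $\varphi$ is not rational. We show that $Y$ is empty.

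On each component of $I\setminus Y$, the function $\varphi$ equals one rational function. That function is bounded there, so it has no pole at the endpoints, where it has the same Taylor series as $\varphi$. A rational function is determined by its Taylor series at one point. Hence $Y$ has no isolated points.

Suppose $Y\ne\emptyset$. By (∗), there are a relatively open interval $I'\subseteq I$ meeting $Y$ and a rational function $\psi$ without poles on $I'$ such that $\varphi=\psi$ on $I'\cap Y$. Each point of $I'\cap Y$ is an accumulation point of zeros of the smooth function $\varphi-\psi$, so all derivatives of $\varphi-\psi$ vanish there. Every component of $I'\setminus Y$ has an endpoint in $I'\cap Y$, so its rational function is $\psi$. Thus $\varphi=\psi$ on $I'$, a contradiction. Hence $\varphi$ is rational on $I$.

*Smooth targets on the cube.* By (ii), $f=P/Q$ on some ball, and we take $P,Q$ coprime in $\mathbb R[X_1,\dots,X_D]$. Join the center of the ball to any $\mathbf y\in\Omega$. On this segment $Qf-P$ is rational and vanishes near the center, so it vanishes at $\mathbf y$. Thus $Qf=P$ on $\Omega$.

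Let $\mathfrak m$ be the ideal of polynomials vanishing at $\mathbf y$. Taylor expansion of $Qf=P$ at $\mathbf y$ gives $P\in(Q)+\mathfrak m^i$ for every $i$. By Krull's intersection theorem, $Q$ divides $P$ in the local ring at $\mathbf y$. That is, $PQ_1=QP_1$ for polynomials with $Q_1(\mathbf y)\ne0$. By coprimality $Q$ divides $Q_1$, so $Q(\mathbf y)\ne0$. Therefore $Q$ has constant sign on $\Omega$, and rescaling $P$ and $Q$ gives $Q\ge1$. ∎

Proposition 1 also has a consequence that does not involve networks.

**Corollary 1.** *No finite expression in $n$, arbitrary real constants, $+,-,\times,/$ and $\lfloor\cdot\rfloor$ equals $\lfloor\sqrt n\rfloor$ for all large $n$. The same holds for $\lfloor\log_2n\rfloor$ and for the $n$-th prime.*

*Proof.* These sequences have orders $\sqrt n$, $\log n$ and $n\log n$. Each is eventually nonzero, and its ratio to any integer power of $n$ tends to $0$ or $\infty$. ∎

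## 4 Approximation Along Powers of Two

We now show that the obstruction disappears when the ray is sampled at exact powers of two.

**Theorem 2 (One network for all accuracies).** *Fix $D$ and $r$. There is a network $\Psi(\mathbf x;\theta,t)$, with two adjustable biases $\theta,t$ and all other parameters depending only on $D,r$, such that every $f\in C(\Omega)$ has a code $\theta_f\in[0,1]$ with the following properties.*

*(i) $\Psi(\cdot\,;\theta_f,2^k)\to f$ uniformly as $k\to\infty$.*

*(ii) If $f\in\mathcal H^s_A$ with $s=r+\gamma$, then*
$$
\|\Psi(\cdot\,;\theta_f,2^k)-f\|_\infty\le C_{D,s,A}\,k^{-s/D}\qquad(k\ge1).
$$

*(iii) This rate is optimal. For every architecture $\Phi$ and all $s,A>0$, there is $c>0$ such that*
$$
\sup_{f\in\mathcal H^s_A}\ \inf_{\|\mathbf w\|_\infty\le2^k}\|\Phi(\cdot\,;\mathbf w)-f\|_\infty\ge c\,k^{-s/D}\qquad(k\ge1).
$$

The proof uses two auxiliary lemmas. Lemma 5 describes the target at one accuracy by a fixed number of integers, and is proved in Section 5. Lemma 6 stores the descriptions for all accuracies in one real number and retrieves the right one from $2^k$.

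**Lemma 5 (Integer-coded approximation).** *There are an integer $J\ge1$ and a network $\Theta(\mathbf x,\mathbf K)$ with $D+J$ inputs, both depending only on $D,r$, with the following property. For every $f\in\mathcal H^s_A$ and every integer $b\ge1$, some $\mathbf K\in\{0,\dots,2^b-1\}^J$ satisfies $\|\Theta(\cdot,\mathbf K)-f\|_\infty\le C_{D,s,A}\,b^{-s/D}$.*

**Lemma 6 (Retrieval).** *Let $J\geq1$, $a=J+2$ and $B_j=2^{a^j}$. There is a network with inputs $\theta,t$ and the following property. For any vectors $\mathbf K_j\in\{0,\dots,B_j-1\}^J$, $j\ge1$, there is $\theta\in[0,1]$ such that the output at $(\theta,2^k)$ is $\mathbf K_j$ whenever $a^{j-1}\le k<a^j$.*

*Proof.* The network first finds $B=B_j$ from $t=2^k$, using the fixed weight $\mu=\sum_{i\ge1}1/B_i$. Write
$$
\sum_{i\ge j}\frac1{B_i}=\frac{1+\xi}B,\qquad 0<\xi\le2B^{1-a}\le2B^{-2}.
$$
The numbers $t/B_i$ with $i<j$ are integers, while $t\le B/2$ and $B\ge8$. Hence $\{t\mu\}=t(1+\xi)/B$, and $t/\{t\mu\}=B/(1+\xi)$ lies in $(B-1,B)$. It follows that
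$$
B=1+\Bigl\lfloor\frac{t^a}{t^{a-1}\{t\mu\}}\Bigr\rfloor .
\tag{3}
$$
The denominator is at least $t^a/B\ge1$, because $ak\ge a^j$. So $\rho_{\rm inv}$ performs this division exactly.

Now set
$$
\theta=\sum_{j\ge1}\sum_{i=1}^JK_{j,i}\,B_j^{-i-1}.
$$
The integer $K_{j,i}$ occupies the binary places $ia^j+1,\dots,(i+1)a^j$. These ranges are disjoint, and the places $(J+1)a^j+1,\dots,a^{j+1}$ are zero for every $j$. Therefore $\theta\in[0,1)$ and
$$
K_{j,i}=\lfloor B^{i+1}\theta\rfloor-B\lfloor B^i\theta\rfloor .
\tag{4}
$$
Formulas (3) and (4) use a number of operations that depends only on $J$. ∎

*Proof of Theorem 2.*

*Construction.* Two ReLU neurons with zero input weights output their biases $\theta$ and $t$. We feed these into the network of Lemma 6, and feed its output together with $\mathbf x$ into $\Theta$. Given $f$, let $\mathbf K_j$ minimize $\|\Theta(\cdot,\mathbf K)-f\|_\infty$ over the finite set $\{0,\dots,B_j-1\}^J$. Let $\theta_f$ be the code from Lemma 6.

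*Error estimate.* For $a^{j-1}\le k<a^j$, the network equals $\Theta(\cdot,\mathbf K_j)$. Lemma 5 with $b=a^j>k$ proves (ii). If $f$ is only continuous and $P$ is any polynomial, then $P$ lies in some Hölder ball. By minimality, the error is at most $\|f-P\|_\infty+o(1)$. The Weierstrass theorem gives (i).

*Lower bound.* This is the standard VC-dimension argument. Goldberg and Jerrum (1995, Theorem 2.3) show that a family of sets with $W$ real parameters has VC dimension $O(W\tau)$ if membership can be decided with $\tau$ arithmetic operations and comparisons.

Every activation satisfies $|\rho(z)|\le3+z^2$. So for $\mathbf x\in\Omega$ and $\|\mathbf w\|_\infty\le2^k$, all values in a fixed architecture have magnitude at most $2^{O(k)}$. Each floor can then be evaluated by binary search in $O(k)$ steps. Hence the sets $\{\mathbf x\in\Omega:\Phi(\mathbf x;\mathbf w)>0\}$, with $\|\mathbf w\|_\infty\le2^k$, have VC dimension at most $C'k$ for some $C'\ge1$.

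Let $M=\lfloor(C'k)^{1/D}\rfloor+1$, and divide $\Omega$ into $M^D$ equal cells. Some sign pattern on their centers is not realized. Put a smooth bump of height $c'M^{-s}$ in each cell, with these signs. For a small $c'=c'(D,s,A)$, the sum of the bumps lies in $\mathcal H^s_A$. Every admissible network misses it by at least $c'M^{-s}$ at some center. ∎

If $2^z$ is added to the activations, then $\Psi(\cdot\,;\theta_f,2^{\lfloor t\rfloor})$ converges to $f$ along the whole ray. Theorem 1 thus separates two families of activations that are both super-expressive.

Powers of two can also be replaced by other schedules, some of them very dense.

**Corollary 2 (Other schedules).** *Part (i) of Theorem 2 holds, for a slightly larger network, when $t$ runs through either of the following.*

*(a) Any prescribed positive sequence with $t_{k+1}/t_k\to\infty$.*

*(b) A suitable set $\mathcal S\subseteq\mathbb N$, independent of $f$, with $|\mathcal S\cap[1,n]|\ge\omega(n)\,n$ for all large $n$, where $\omega(n)\to0$ is prescribed.*

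*Proof.* For a fixed weight $\lambda$, feed $e(t)=\lfloor t\,\rho_{\rm inv}(t\{t\lambda\})\rfloor$ into $\Psi$ in place of $t$. This equals $\lfloor1/\{t\lambda\}\rfloor$ whenever $t\{t\lambda\}\ge1$. It suffices that, along the schedule, $e(t)$ is eventually a power of two and tends to infinity.

(a) For large $k$, choose powers of two $e_k\ge2$ that tend to infinity and satisfy $6e_k^2\le t_{k+1}/t_k$ and $e_k+1\le t_k$. The condition
$$
\frac1{e_k+1/2}\le\{t_k\lambda\}\le\frac1{e_k}
$$
defines a $1/t_k$-periodic union of closed intervals of length at least $1/(3e_k^2t_k)\ge2/t_{k+1}$. Each of them contains an interval of the next stage. By nesting, one $\lambda$ satisfies all these conditions, and then $e(t_k)=e_k$.

(b) Take $\lambda=\sqrt2$. By equidistribution of $n\sqrt2$ modulo one, the set $A_j=\{n>2^j:\lfloor1/\{n\lambda\}\rfloor=2^j\}$ has positive density, and $e(n)=2^j$ on it. Choose increasing $N_j$ such that $|A_j\cap[1,n]|\ge\omega(n)n$ for $n\ge N_j$. Then $\mathcal S=\bigcup_{j\ge1}\bigl(A_j\cap[1,N_{j+1})\bigr)$ has the required size, and $e(n)\to\infty$ along it. ∎

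## 5 Proof of Lemma 5

Lemma 5 is a more economical form of the construction of Fan et al. (2026). We keep their gridwise Taylor polynomials and their use of Gödel's coprime moduli (Gödel, 1931).

### 5.1 Proof Idea of Lemma 5

*1. Apply CRT to short lists of long entries.* Gödel's moduli for a list of length $h$ contain a factor $h!$, which causes the quadratic loss in the exponent. This factor is harmless when each entry has at least $h\log h$ bits. We therefore store a table of length $n$ as about $n^{1/3}$ long blocks, and locate an entry within its block using two further lists.

*2. Share the local remainders.* Storing each Taylor coefficient to full accuracy would cost an extra logarithm. We store full coefficients only on a slightly coarser grid, and take the rescaled remainders from a small common dictionary. Yarotsky (2017) used such a dictionary for Lipschitz functions.

### 5.2 Proof of Lemma 5

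**Lemma 7 (Tables of linear size).** *There is one network with the following property. For every table $y_0,\dots,y_{n-1}\in\{0,\dots,2^\beta-1\}$, with integers $n,\beta\ge1$, there are six nonnegative integers of $O(n\beta)$ bits such that the network, given these integers and an index $i$, outputs $y_i$.*

*Proof.* Put $h=\lceil n^{1/3}\rceil$, $E=2^\beta$ and $c=E^{h^2}h!$, and pad the table with zeros to length $h^3$. The moduli $p_i=1+(i+1)c$, $0\le i<h$, are pairwise coprime. Indeed, a prime dividing $p_i$ and $p_{i'}$ with $i\ne i'$ divides $(i-i')c$. Since $i-i'$ divides $c$, the prime divides $c$, and hence it divides $1$.

Consider the three lists
$$
G_0(i)=E^i,\qquad G_1(i)=E^{hi},\qquad G_2(i)=\sum_{0\le l<h^2}y_{h^2i+l}E^l\qquad(0\le i<h).
$$
All entries are smaller than $E^{h^2}$, and so smaller than every modulus. By CRT, there are integers $0\le\Gamma_0,\Gamma_1,\Gamma_2<(1+hc)^h$ with $G_j(i)=\Gamma_j\bmod p_i$. They have $O\bigl(h(\beta h^2+h\log h)\bigr)=O(n\beta)$ bits.

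The six integers are $h,E,c,\Gamma_0,\Gamma_1,\Gamma_2$. The network writes $i=i_0+hi_1+h^2i_2$ in base $h$ and returns
$$
y_i=\Bigl\lfloor\frac{G_2(i_2)}{G_0(i_0)\,G_1(i_1)}\Bigr\rfloor\bmod E .
$$
This uses a fixed number of operations. ∎

*Proof of Lemma 5.* Constants may depend on $D,s,A$. Put $N=\binom{D+r}r$.

*Taylor remainders.* For $g\in\mathcal H^s_A$, an integer $M\ge1$ and $\mathbf m\in\{0,\dots,M-1\}^D$, write
$$
g\Bigl(\frac{\mathbf m+\mathbf y}M\Bigr)=p(\mathbf y)+M^{-s}\tilde g(\mathbf y)\qquad(\mathbf y\in\Omega),
\tag{5}
$$
where $p$ is the Taylor polynomial of degree $r$ at $\mathbf y=0$. Its coefficients are bounded by $A$. The order-$r$ derivatives of $\tilde g$ are $\gamma$-Hölder with constant $A$, and all derivatives up to order $r$ vanish at $0$. Integrating along segments from $0$ gives $\tilde g\in\mathcal H^s_{D^rA}$.

*Dictionary.* By the entropy estimate of Kolmogorov and Tikhomirov (1959), there is $C_0>0$ such that, for every integer $L\ge1$, the ball $\mathcal H^s_{D^rA}$ contains an $L^{-s}$-net for the supremum norm with at most $2^{C_0L^D}$ elements. Take $M$ large and set
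$$
L=\bigl\lfloor(\log_2M/(2C_0))^{1/D}\bigr\rfloor .
$$
Then $1\le L^D\le\sqrt M$, and the net $g_0,g_1,\dots$ has at most $\sqrt M$ elements.

Apply (5) to $f$ at scale $M$. This gives polynomials $p_{\mathbf m}$ and remainders, each within $L^{-s}$ of some $g_{\nu(\mathbf m)}$. Apply (5) to each $g_\nu$ at scale $L$, which gives polynomials $q_{\nu,\mathbf l}$. If $\mathbf x=(\mathbf m+\mathbf y)/M$ and $\mathbf y=(\mathbf l+\mathbf z)/L$ with $\mathbf y,\mathbf z\in\Omega$, then
$$
\bigl|f(\mathbf x)-p_{\mathbf m}(\mathbf y)-M^{-s}q_{\nu(\mathbf m),\mathbf l}(\mathbf z)\bigr|\le(1+D^{2r}A)(ML)^{-s}.
\tag{6}
$$

*Rationalization.* Let $Q=M^{2r+2}\ge(ML)^s$ and $S=\lceil D^rA\rceil Q$. Round the coefficients of $p_{\mathbf m}$ and $M^{-s}q_{\nu,\mathbf l}$ toward zero to multiples of $1/Q$. This adds at most $2N/Q$ to (6). Each rounded coefficient has the form $(v-S)/Q$ with an integer $0\le v\le2S$.

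These integers and the labels $\nu(\mathbf m)$ form $2N+1$ tables. Each table has at most $M^D$ entries of $O(\log M)$ bits. By Lemma 7, the tables together with $M,L,Q,S$ are described by $J=6(2N+1)+4$ integers, each with at most $C_1M^D\log_2M$ bits.

*Realization.* The network computes $m_i=\min\{\lfloor Mx_i\rfloor,M-1\}$ and $\mathbf y=M\mathbf x-\mathbf m$, and obtains $\mathbf l,\mathbf z$ from $\mathbf y$ in the same way. It reads $\nu=\nu(\mathbf m)$ and the first polynomial at the address $\sum_iM^{i-1}m_i$. It reads the second polynomial at the address $\nu L^D+\sum_iL^{i-1}l_i$. It then evaluates and adds the two polynomials. This sequence of operations depends only on $D$ and $r$.

*Parameter magnitude.* For large $b$, take the largest $M$ with $C_1M^D\log_2M\le b$. Then $(ML)^D\asymp M^D\log M\asymp b$, so the error is $O(b^{-s/D})$. For the finitely many remaining $b$, take $\mathbf K=0$ and enlarge the constant. This is possible because $\Theta(\cdot,0)$ is bounded on $\Omega$. ∎

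## 6 Conclusion

For networks with floor, ReLU, ReQU and reciprocal activations, growth of the parameters does not by itself produce accuracy. Along a ray or a semialgebraic curve, the only smooth limits are rational functions, whatever is stored in the real coefficients (Theorem 1). If the growing parameter is an exact power of two, one stored number serves every accuracy at the optimal rate (Theorem 2). What the network needs from a large parameter is therefore its digits as well as its size.

Two questions remain open. First, Theorem 1 covers pointwise and uniform convergence, but its return times depend on $\mathbf x$, so it does not cover convergence only in $L^p$. Second, Corollary 2 gives successful schedules whose density tends to zero arbitrarily slowly. We do not know whether every schedule of positive density is rigid.
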